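# Maximum Entropy Exploration from Every Start State

Claude

*Autonomous unpublished manuscript*

## Abstract

For any reward, one stationary policy is optimal from every state of a Markov decision process. Can one policy also *explore* well from every state? We show that, for the entropy of the discounted state distribution, this fails as badly as possible. There are MDPs with $S$ states in which each start admits a stationary policy of entropy $(1-o(1))\log S$, yet every stationary policy has entropy $o(\log S)$ from almost all starts. The same holds for mixtures of stationary policies, and for all policies with $o(\log S)$ bits of memory. With $b$ bits, the worst-case loss is of order $\log S-b$. In the other direction, an agent that remembers its first state can come within $\frac13\log S$ of the maximum entropy for all start distributions at once. A Frank–Wolfe algorithm finds such a policy with polynomially many calls to planning and density oracles.

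## 1 Introduction

Hazan, Kakade, Singh and Van Soest [HKSV19] propose to explore an MDP by maximizing the entropy of the induced state distribution. They compute a near-optimal mixture of stationary policies using a planning oracle. They also note that a single stationary policy attains the optimum.

Both statements fix the start distribution. The planning problem inside their algorithm has no such dependence: by Bellman's principle, one stationary policy solves it from all starts. The distinction matters because an exploration policy is meant to be reused, possibly from starts other than those it was computed for. We ask how much entropy is lost when one policy must serve every start, and how much memory prevents the loss.

### 1.1 Informal statement of contributions

We consider two requirements.

**Every start state.** From each start state, the policy is compared with the max-ent policy for that state.

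**Every start distribution.** The policy sees its first state, but not the distribution that produced it. It is compared with the max-ent policy for that distribution.

**Theorem 1.1 (Main Theorem, informal).** *There are MDPs with two actions and effective horizon at most $\log S$ in which every start state admits entropy $(1-o(1))\log S$, while every policy with $o(\log S)$ bits of memory has entropy $o(\log S)$ from almost every start state.*

The gap is asymptotically the largest possible. The memory threshold has the right order, since $\lceil\log S\rceil$ bits store the start state. More generally, the worst-case loss with $b$ bits is $\Theta(\log S-b)$, up to an additive constant (Theorem 4.5).

For start distributions on $n$ states, we give an efficient algorithm that loses at most $\frac13\log n+\varepsilon$, and show that a loss of $\frac14\log n-O(1)$ can be unavoidable. The same algorithm obeys a quadratic law. Where entropy $\alpha\log n$ is available, it secures $\frac12\alpha^2\log n-\varepsilon$, and this is optimal within a factor of two (Section 4.2).

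We do not determine the leading constants for start distributions, or for memories that are a constant fraction of $\log S$.

### 1.2 Related work

**Maximum entropy and convex MDPs.** The guarantees of [HKSV19] have been generalized [ZODS21] and sharpened [T+23] for a fixed start distribution. Mutti, De Santi and Restelli [MDR22] show that memory helps for a different objective, the entropy of a single trajectory. Our lower bounds concern the original objective, for which memory is useless once the start distribution is fixed.

**Uniform optimality.** Optimal policies are known to depend on the start in constrained MDPs [Alt99] and under model uncertainty [UO26]. We know of no earlier bound on the resulting loss of entropy.

**Load balancing.** The closest relatives of Section 4.2 are sparsifiers that preserve the optimal load of every subset of $n$ clients. Konrad and Rosén [KR13] obtain ratio $O(n^{1/3})$ by rebalancing within the classes of a first assignment. Assadi et al. [ABLLW25] prove a lower bound of $n^{1/4-o(1)}$, and Hoppenworth, Mahabadi and Tarnawski [HMT26] bring the exponent below $1/3$. Our constant $\frac13$ is an entropic counterpart of [KR13] for general MDPs, and Proposition 4.8 uses strings in the manner of [ABLLW25]. We claim no improvement for the graph problem.

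**Tools.** The main construction combines two known ideas. One is counter-current exchange, in which pairwise averaging moves almost all the heat from one body to another (see [HH15] for transport by averaging). The other is that expander steps hide information from a small memory [INW94]. Lemma 4.3 is a form of the standard masking property of small-bias sets [DS05].

## 2 Preliminaries

Logarithms are to base 2 unless stated otherwise. We write TV for total variation distance.

**Markov decision process.** An MDP has a finite state set $\mathcal S$ of size $S\ge2$, a finite action set, a transition kernel, and a discount $\gamma\in(0,1)$. The possible start states form a set $\mathcal S_0$ of size $n$.

**Induced state distributions.** A policy may be randomized and history dependent. From a start state $z$ or a start distribution $\mu$, it induces
$$d^z_\pi(s)=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr(s_t=s\mid s_0=z,\pi),\qquad d^\mu_\pi=\sum_z\mu(z)\,d^z_\pi .$$
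The set $\mathcal K_z$ of all $d^z_\pi$ is compact and convex. For each fixed $\mu$, every $d^\mu_\pi$ is also induced by a stationary policy ([Put94]; Lemma 3.3 of [HKSV19]). Since a policy observes $s_0$, any choice of one point from each $\mathcal K_z$ is realized by a single history-dependent policy.

**Policies with memory.** A $b$-bit controller has a memory $m_t\in\{0,1\}^b$, with $m_0$ fixed. It draws $(a_t,m_{t+1})$ from a distribution that may depend arbitrarily on $(t,s_t,m_t)$. A *$b$-bit policy* draws a controller at random, independently of $s_0$, and follows it. Thus the clock, the initial randomness and all computation are free. Stationary policies and the mixtures of [HKSV19] are $0$-bit policies.

## 3 The Objective: MaxEnt Exploration from Every Start

Let $H^*(\mu)=\max_\pi H(d^\mu_\pi)$, where $H$ is Shannon entropy. The worst-case loss with $b$ bits of memory is
$$R(S,b)=\sup_{\text{MDPs with at most }S\text{ states}}\ \ \inf_{b\text{-bit }\pi}\ \ \max_{z\in\mathcal S_0}\ \big[H^*(z)-H(d^z_\pi)\big].$$
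The policy is chosen with full knowledge of the MDP.

### 3.1 Insufficiency of stationary policies

**Lemma 3.1.** *There is an MDP in which no $0$-bit policy is max-ent from every start state.*

*Proof.* Let $m\ge5$. From $z\in[m]$, the environment draws a uniform $y\in[m]$ and moves to $(z,y)$ or $(y,z)$ according to a fair coin. The agent picks a coordinate and enters an absorbing state labeled by its value.

A policy designed for $z$ can always pick the value $y$, which gives terminal entropy $\log m$. Now let $z$ be uniform. The ordered pair is then independent of the coin, so a $0$-bit policy picks the coordinate holding $z$ with probability $\frac12$. Its terminal entropy, averaged over $z$, is at most $1+\frac12\log m$.

The three layers are disjoint, and the laws of the first two do not depend on the policy. The average loss is therefore at least $\gamma^2(\frac12\log m-1)>0$. ∎

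This example costs only half of the available entropy, and a short stored hash of $z$ recovers most of it. The main construction removes both weaknesses.

### 3.2 Remembering part of the start

**Lemma 3.2.** $R(S,b)\le\log\lceil S/2^b\rceil$.

*Proof.* Split $\mathcal S_0$ into at most $2^b$ groups of size at most $\lceil S/2^b\rceil$. The controller stores the group $\mathcal G$ containing $s_0$. It then runs a stationary policy $\pi$ that is max-ent for the uniform distribution $u$ on $\mathcal G$.

Let $p=d^u_\pi$, $z\in\mathcal G$ and $v\in\mathcal K_z$. The distribution $p+t(v-d^z_\pi)/|\mathcal G|$ is achievable from $u$ for $t\in[0,1]$, so its entropy has nonpositive derivative at $t=0$. This forces $v$ to be supported within the support of $p$, and gives $\langle v-d^z_\pi,-\log p\rangle\le0$. Since $p\ge d^z_\pi/|\mathcal G|$,
$$H(v)\le\langle v,-\log p\rangle\le\langle d^z_\pi,-\log p\rangle\le H(d^z_\pi)+\log|\mathcal G|.\qquad∎$$

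## 4 Algorithms & Main Results

**Theorem 4.1 (Main Theorem).** *Let $w\ge2$ and $b\ge\log w$ be integers. There is an MDP with two actions,*
$$16w^4b\le\log S\le(16w^4+5)b\qquad\text{and}\qquad\frac1{1-\gamma}\le\log S,$$
*in which:*

*(A) every $z\in\mathcal S_0$ has $H^*(z)\ge(1-\frac3w)\log S$;*

*(B) every $b$-bit policy $\pi$ has $\frac1n\sum_{z\in\mathcal S_0}H(d^z_\pi)\le\frac{11}w\log S$.*

Theorem 1.1 follows by letting $w\to\infty$ and applying Markov's inequality. We first record the consequence for $R$.

**Corollary 4.2.** *With $\bar b=\max\{1,b,\lceil\log\log S\rceil\}$,*
$$\log S-O\big(\bar b^{1/4}(\log S)^{3/4}\big)\le R(S,b)\le\log S .$$

*Proof.* Take the largest integer $w$ with $(16w^4+5)\bar b\le\log S$. If no $w\ge2$ qualifies, the claim is trivial. Otherwise $w\le2^{\bar b}$, and Theorem 4.1 gives an MDP with $S'\le S$ states and $\log S'=(1-O(1/w))\log S$. Its loss is at least $(1-14/w)\log S'$, where $w=\Theta((\log S/\bar b)^{1/4})$. ∎

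**The construction.** The state consists of registers, each of which is overwritten once by a fresh random value. Between overwrites, the environment swaps registers at random and lets the agent swap them back. An agent that undoes every swap ends at a uniformly random configuration. For an agent that cannot detect the swaps, they carry the fresh values to the next register to be overwritten, so most initial values survive.

Set
$$K=w^2,\qquad \ell=16w^2b,\qquad G=\mathbb F_2^{\ell},\qquad \lambda=2^{-7b},\qquad D=2^{23b}.$$
Fix a multiset $E$ of $D$ elements of $G$ on which every nontrivial character has average at most $\lambda$ in absolute value. To see that one exists, note that $w\le2^b$ gives $D\lambda^2=2^{9b}\ge4\ell$. By Hoeffding's inequality and a union bound, $D$ uniform samples then fail with probability at most $2^{\ell+1}e^{-2\ell}<1$. To *perturb* a register is to add to it an independent uniform element of $E$.

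A state is a pair $(t,x)$, with a time counter $t$ and registers $x\in G^K$. The start states are the pairs $(0,z)$. The actions are *keep* and *swap*. There are two operations.

- **Gate$(i,j)$** takes two steps. In the first, the action is ignored, $x_i$ and $x_j$ are exchanged according to a fair coin, and both are then perturbed. In the second, they are exchanged if the action is *swap*, and both are then perturbed.
- **Overwrite$(j)$** takes one step. It replaces $x_j$ by a uniform element of $G$, whatever the action.

The MDP runs rounds $j=1,\dots,K$. Round $j$ performs Gate$(i,j)$ for $i=\max\{1,j-w\},\dots,j-1$ in increasing order, followed by Overwrite$(j)$.

There are $T\le w^3$ gates and $\tau=2T+K\le3w^3$ steps. States with $t=\tau$ are absorbing, and $\gamma=1-1/(w\tau)$. Since $S=(\tau+1)2^{K\ell}$ and $K\ell=16w^4b$, the stated bounds on $S$ and $\gamma$ hold.

The proof uses two lemmas, which are established after it.

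**Lemma 4.3.** *Let $X,V,W$ be finite random variables. Suppose that $X\in G^2$, that $\Pr(X=x\mid V=v)\le2/|G|^2$ for all $x,v$, and that $W$ takes at most $N$ values. Let $e$ be uniform on $E\times E$ and $U$ uniform on $G^2$, each independent of $(X,V,W)$. Then*
$$\mathrm{TV}\big((X+e,V,W),\,(U,V,W)\big)\le\tfrac12\lambda\sqrt{2N}.$$

For the second lemma, place a *token* on each register at time $0$. Tokens move with every exchange, and a token is destroyed when its register is overwritten. Tokens are not part of the state. The *net swap* of a gate is the parity of its number of exchanges.

**Lemma 4.4.** *If the net swaps are independent fair bits, then the expected number of destroyed tokens is at most $2w$.*

*Proof of Theorem 4.1.* Let $X_\tau$ be the final configuration. The absorbing layer has discounted weight $\gamma^\tau\ge1-1/w$. Hence every policy satisfies
$$\Big(1-\frac1w\Big)H(X_\tau\mid z)\ \le\ H(d^z_\pi)\ \le\ H(X_\tau\mid z)+\frac{\log S}w+1. \tag{4.1}$$

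**Part (A).** Fix $z$, and first consider the run in which every exchange made by the environment is undone. After its overwrite, each register holds its own fresh value plus independent perturbations. So $X_\tau$ is uniform. Also, at the start of Gate$(i,j)$, register $i$ has been overwritten and register $j$ has not, so $x_i-x_j$ is uniform.

A history-dependent policy can imitate this run. Let $x'$ be the configuration after the first step of the gate. The policy plays *swap* exactly when $x'_i-x_i\notin E$. It can err only if $x_i-x_j\in E-E$. Coupling the two runs until the first error, we find that its final configuration is within
$$TD^22^{-\ell}\le2^{3b+46b-64b}\le1/w$$
of uniform in TV.

A distribution at distance $\epsilon$ from uniform on $N$ points has a component of mass $1-\epsilon$ with all entries at most $1/N$. By concavity, its entropy is at least $(1-\epsilon)\log((1-\epsilon)N)\ge(1-\epsilon)\log N-1$. So (4.1) gives
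$$H^*(z)\ge\Big(1-\frac1w\Big)^2K\ell-1\ge\Big(1-\frac2w\Big)\log S-5b-1\ge\Big(1-\frac3w\Big)\log S.$$

**Part (B).** Let the start $Z$ be uniform on $G^K$, and fix a $b$-bit controller. Define an *ideal* process by changing one rule: whenever two registers would be perturbed, they are replaced by independent uniform values. Tokens move as before.

The ideal process has two properties. First, its configuration is uniform on $G^K$ at every time. Second, the environment's coins have no influence on the configurations, memories or actions, because the values they exchange are replaced immediately. The coins are therefore independent of the whole action sequence. It follows that the net swaps are independent fair bits, and Lemma 4.4 applies.

Next we compare the two processes, one token at a time. Let $\mathrm{pos}_t\in[K]\cup\{\text{destroyed}\}$ be the position of a given token. In both processes, the triple of configuration, memory and position is a Markov chain. Write $\nu_t,\nu'_t$ for its real and ideal laws, and $Q_t,Q'_t$ for its real and ideal kernels. Since kernels contract TV,
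$$\mathrm{TV}(\nu_{t+1},\nu'_{t+1})\le\mathrm{TV}(\nu_t,\nu'_t)+\mathrm{TV}(\nu'_tQ_t,\nu'_tQ'_t).$$
The last term vanishes at an overwrite. At a gate step started from $\nu'_t$, let

- $X$ be the two registers just before they are perturbed,
- $V$ be the other registers, and
- $W=(m_{t+1},\mathrm{pos}_{t+1})$.

Given $V$, the pair is uniform at the start of the step, and $X$ is either that pair or its reversal. Thus $\Pr(X=x\mid V)\le2/|G|^2$. Lemma 4.3, with $N=2^b(K+1)$, bounds the last term by $\lambda w2^{b/2}$. Summing over the $2T$ gate steps,
$$\mathrm{TV}(\nu_\tau,\nu'_\tau)\le2w^42^{b/2}\lambda\le1/w.$$
Summing now over tokens, the real process destroys at most $2w+K/w=3w$ of them in expectation. This holds for every controller, and hence for every $b$-bit policy.

Finally, record for each gate its coin, its second action and its four perturbations. This record has entropy at most $T(2+4\log D)$, and it determines the final positions of the tokens. Together with $Z$, it determines every register that carries a token. The remaining registers are as numerous as the destroyed tokens, and each holds $\ell$ bits. Therefore
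$$H(X_\tau\mid Z)\le w^3(2+92b)+3w\ell\le142\,w^3b\le\frac9w\log S .$$
Averaging (4.1) over $z$ proves (B). ∎

*Proof of Lemma 4.3.* Condition on $V=v$. For each value $\omega$ of $W$, put $f_\omega(x)=|G|^2\Pr(X=x,W=\omega)$. Then $0\le f_\omega\le2$, and the mean of $f_\omega$ under the uniform measure is $p_\omega=\Pr(W=\omega)$.

Let $g_\omega(x)=\mathbb E_e f_\omega(x-e)$. This averaging multiplies each nontrivial Fourier coefficient by a number of absolute value at most $\lambda$. With norms taken under the uniform measure, Parseval's identity gives
$$\|g_\omega-p_\omega\|_1\le\|g_\omega-p_\omega\|_2\le\lambda\|f_\omega\|_2\le\lambda\sqrt{2p_\omega}.$$
The conditional TV distance is half the sum of the left sides. Since $\sum_\omega\sqrt{p_\omega}\le\sqrt N$, averaging over $v$ finishes the proof. ∎

*Proof of Lemma 4.4.* Let $\theta_i$ be the probability that register $i$ has no token. A gate replaces $\theta_i$ and $\theta_j$ by their average, and an overwrite sets $\theta_j=1$. Put $\delta=1/(w+1)$. We claim that before round $j$,
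$$\theta_i=0\quad(i\ge j),\qquad\theta_i\le\delta\max\{1,\ w+2-(j-i)\}\quad(i<j).$$
This holds for $j=1$. Assume it for $j$, and suppose that $\theta_j\le\delta(w-(j-i))$ just before Gate$(i,j)$. This is true at the first gate of the round, where $\theta_j=0$. After the gate,
$$\theta_i=\theta_j\le\delta\big(w+1-(j-i)\big).$$
This is the bound on $\theta_j$ needed at the next gate, and also the bound on $\theta_i$ needed in round $j+1$. Registers $i<j-w$ keep the bound $\delta$, and the overwrite sets $\theta_j=1=\delta(w+1)$. The claim follows.

After round $K$, all but $w$ registers have $\theta_i\le\delta$. Hence $\sum_i\theta_i\le K\delta+w\le2w$. ∎

### 4.1 Larger memories

A loss of $o(\log S)$ requires essentially as much memory as storing the start state.

**Theorem 4.5.** *For all $S\ge2$ and all integers $b\ge0$,*
$$\tfrac18(\log S-b)-2\ \le\ R(S,b)\ \le\ \log\lceil S/2^b\rceil .$$

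We use the leftover hash lemma with side information [DORS08]. Let $Z$ be uniform on $u$-bit strings, and let $W$ take at most $2^b$ values. Let $\phi_\xi$ be drawn from a universal hash family with $\ell$-bit outputs, independently of $(Z,W)$. Then $(\xi,\phi_\xi(Z),W)$ is within $\frac12 2^{(\ell+b-u)/2}$ in TV of $(\xi,U,W)$, where $U$ is uniform and independent of $(\xi,W)$.

*Proof.* The upper bound is Lemma 3.2. For the lower bound, put $\ell=\lfloor(\log S-b-5)/3\rfloor$ and $u=b+\ell+4$. We may assume $\ell\ge1$, since otherwise the bound is negative. For $\xi,z\in\mathbb F_{2^u}$, let $\phi_\xi(z)$ be the first $\ell$ bits of $\xi z$. This family is universal.

From the start $z$, the environment draws $\xi\in\mathbb F_{2^u}$ and $y\in\{0,1\}^\ell$ uniformly. The next state displays $\xi$ together with $\phi_\xi(z)$ and $y$ in random order. The agent picks one of the two strings, and enters an absorbing state labeled by $\xi$ and that string. There are at most $2^{u+2\ell+1}\le S$ states.

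A policy designed for $z$ always obtains $y$, with terminal entropy $u+\ell$. Now fix a $b$-bit controller and let $z$ be uniform. Apply the hash lemma with $W=m_1$. Replacing $\phi_\xi(z)$ by an independent uniform string changes the law of the choice by at most $\frac18$, and makes the two strings indistinguishable. So the controller picks the position of $y$ with probability at most $\frac58$.

Every $b$-bit policy therefore has average terminal entropy at most $u+1+\frac58\ell$. As in Lemma 3.1, its loss is at least $\gamma^2(\frac38\ell-1)$. Let $\gamma\to1$ and use $\ell\ge(\log S-b-8)/3$. ∎

### 4.2 The unknown start distribution case

We now allow unlimited memory and require a guarantee for every $\mu$ on $\mathcal S_0$.

Running the max-ent policy of the observed start is not enough. Suppose each start can move either to a private absorbing state or to one of $\lceil\log n\rceil$ shared ones. That policy picks uniformly among these options. For uniform $\mu$, its terminal entropy is $O(\log\log n)$, although $\log n$ is available.

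We use the two oracles of [HKSV19], run from a specified start $z$.

**Approximate planning oracle.** $\mathrm{ApproxPlan}(z,r,\varepsilon)$ returns a stationary policy that maximizes $\langle r,d^z_\pi\rangle$ to within $\varepsilon$.

**State distribution estimate oracle.** $\mathrm{DensityEst}(z,\pi,\varepsilon_0)$ returns a probability vector within $\varepsilon_0$ of $d^z_\pi$ in $\ell_\infty$.

The algorithm and its analysis use natural logarithms, which only rescales $\varepsilon$. Fix an integer $k\ge3$. For a family $q=(q_z)_{z\in\mathcal S_0}$ of positive distributions on $\mathcal S$, define
$$p^{(i)}_q(y_1,\dots,y_i)=\frac1n\sum_z\prod_{j\le i}q_z(y_j),\qquad\Phi(q)=\sum_{i=1}^k\frac1iH\big(p^{(i)}_q\big).$$
Here $p^{(i)}_q$ is the joint law of states sampled from $i$ independent episodes that share a uniformly random start. Write $p_q(y\mid y_{<i})$ for the conditional law of its last coordinate. The reward for start $z$ is
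$$r^q_z(y)=\sum_{i=1}^k\ \mathbb E_{y_1,\dots,y_{i-1}\sim q_z}\big[-\log p_q(y\mid y_{<i})\big].$$
It measures how much $y$ surprises an observer who has seen earlier episodes from the same hidden start.

Given $\varepsilon\in(0,1]$, choose $\sigma\in(0,\frac12)$ with $\sigma\log(S/\sigma)=\varepsilon/24$. Set $B=\log(S/\sigma)\ge1$, $\beta=2k^2BS/\sigma$ and $\eta=\varepsilon/(2\beta)$. Define the smoothed estimate
$$\mathrm{Est}(z,\pi)=(1-\sigma)\,\mathrm{DensityEst}(z,\pi,\sigma/S)+(\sigma/S)\mathbf 1 .$$

> **Algorithm 1: Exploration for all start distributions.**
>
> 1. For each $z$, choose any stationary $\pi_z$ and set $q_z=\mathrm{Est}(z,\pi_z)$.
> 2. For each $z$, compute $\pi'_z=\mathrm{ApproxPlan}(z,r^q_z,\varepsilon)$ and $q'_z=\mathrm{Est}(z,\pi'_z)$.
> 3. If $\langle r^q_z,q'_z-q_z\rangle\le\varepsilon$ for all $z$, return the policy that observes $s_0$ and follows $\pi_{s_0}$.
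> 4. Otherwise pick a $z$ that fails this test. Replace $\pi_z$ by the mixture $(1-\eta)\pi_z+\eta\pi'_z$, and $q_z$ by $(1-\eta)q_z+\eta q'_z$. Go to step 2.

**Theorem 4.6.** *Algorithm 1 stops after $\tilde O(k^3n^2S/\varepsilon^3)$ oracle calls. Its output $\pi$ satisfies, for every distribution $\mu$ on $\mathcal S_0$,*
$$H(d^\mu_\pi)\ \ge\ \frac{kH^*(\mu)-\log n}{\binom k2}-\varepsilon .$$

For fixed $k$, the rewards are computable in polynomial time by direct summation.

**Corollary 4.7.** *With $k=3$, every $\mu$ has $H(d^\mu_\pi)\ge H^*(\mu)-\frac13\log n-\varepsilon$. For $\alpha\in(0,1]$ and $k=\lfloor2/\alpha\rfloor+1$, every $\mu$ with $H^*(\mu)\ge\alpha\log n$ has $H(d^\mu_\pi)\ge\frac12\alpha^2\log n-\varepsilon$.*

*Proof.* The first claim is immediate. For the second, put $x=k\alpha\in(2,2+\alpha]$. The inequality $(k\alpha-1)/\binom k2\ge\alpha^2/2$ is equivalent to $(x-2)^2\le\alpha x$, which holds. ∎

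**Proposition 4.8.** *For each rational $\alpha\in(0,1]$ and infinitely many $n$, there is an MDP with $n$ start states in which every policy $\pi$ has a start distribution $\mu$ with*
$$H^*(\mu)\ge\alpha\log n-1,\qquad H(d^\mu_\pi)\le\alpha^2\log n+O_\alpha(1).$$

Taking $\alpha=\frac12$ gives a loss of $\frac14\log n-O(1)$.

The proof of Theorem 4.6 rests on two lemmas. The first shows that approximate stationarity of $\Phi$, which involves only the uniform start, gives a guarantee for all $\mu$. Write $q_\mu=\sum_z\mu(z)q_z$, and define $v_\mu$ likewise.

**Lemma 4.9.** *Let $(v_z)$ be distributions with $\langle r^q_z,v_z-q_z\rangle\le\Delta$ for every $z$. Then, for every $\mu$,*
$$kH(v_\mu)\le\tbinom k2H(q_\mu)+\log n+\Delta .$$

*Proof.* Draw $Z\sim\mu$. Given $Z$, draw $V\sim v_Z$ and $Y_1,\dots,Y_k\sim q_Z$ independently. Put $h=H(V)$, $g=H(Y_1)$ and $g_0=H(Y_1\mid Z)$.

The conditional probabilities in $\langle r^q_z,q_z\rangle$ telescope, and $p_q^{(k)}\ge q_z^{\otimes k}/n$. Hence
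$$\mathbb E\langle r^q_Z,q_Z\rangle=\mathbb E\big[-\log p^{(k)}_q(Y_1,\dots,Y_k)\big]\le\log n+kg_0 .$$
Conditional independence gives $I(V;Y_{<i})\le I(Z;Y_{<i})\le(i-1)(g-g_0)$. Since cross entropy is at least entropy,
$$\mathbb E\langle r^q_Z,v_Z\rangle\ge\sum_{i=1}^kH(V\mid Y_{<i})\ge kh-\tbinom k2(g-g_0).$$
Combine the two displays with the hypothesis. The resulting upper bound on $kh$ contains the term $(k-\binom k2)g_0$, which is nonpositive because $k\ge3$. ∎

**Lemma 4.10.** *Suppose all entries of $q$ and $\tilde q$ are at least $\sigma/S$. Then:*

*(A) $0\le r^q_z\le kB$;*

*(B) the derivative of $\Phi$ as $q_z$ moves in a direction $f$ with $\sum_yf(y)=0$ is $\frac1n\langle r^q_z,f\rangle$;*

*(C) $\|r^q_z-r^{\tilde q}_z\|_\infty\le\beta\delta$, where $\delta=\max_{z'}\|q_{z'}-\tilde q_{z'}\|_\infty$.*

*Proof.* Each $p_q(y\mid y_{<i})$ is a weighted average of the numbers $q_{z'}(y)$. This gives (A).

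By the symmetry of $p^{(i)}_q$, the derivative of $\frac1iH(p^{(i)}_q)$ is
$$\frac1n\sum_yf(y)\,\mathbb E_{y_{<i}\sim q_z}\big[-\log p^{(i)}_q(y_{<i},y)-1\big].$$
Since $f$ sums to zero, we may replace $-1$ by $\log p^{(i-1)}_q(y_{<i})$, with $p_q^{(0)}=1$. This gives (B).

Passing from $q$ to $\tilde q$ changes the logarithm of each entry by at most $\delta S/\sigma$. It therefore changes $\log p_q(y\mid y_{<i})$ by at most $(2i-1)\delta S/\sigma$. It also changes the law of $y_{<i}$ by at most $(i-1)S\delta$ in TV, and the integrand lies in $[0,B]$. Summing over $i$ gives at most $k^2\delta S/\sigma+k^2BS\delta\le\beta\delta$, which is (C). ∎

*Proof of Theorem 4.6.* By Lemma 4.10, each update increases $\Phi$ by at least
$$\frac1n\int_0^\eta(\varepsilon-2\beta t)\,dt=\frac{\varepsilon^2}{4\beta n}.$$
Since $0\le\Phi\le k\log S$, there are at most $4\beta nk\varepsilon^{-2}\log S$ updates. Each pass makes $2n$ oracle calls, and $\beta=\tilde O(k^2S/\varepsilon)$. This proves the bound on calls.

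Every smoothed estimate $\tilde d$ of a distribution $d$ satisfies
$$\|\tilde d-d\|_1\le3\sigma,\qquad\tilde d\ge(1-\sigma)d,\qquad\tilde d\ge\sigma/S. \tag{4.2}$$
These relations survive convex combinations, so they also hold for $\tilde d=q_\mu$ and $d=d^\mu_\pi$.

Let $\pi^*$ be max-ent for $\mu$, and put $v_z=d^z_{\pi^*}$. At termination, the planner's guarantee, (4.2) and the stopping test give
$$\langle r^q_z,v_z\rangle\le\langle r^q_z,d^z_{\pi'_z}\rangle+\varepsilon\le\langle r^q_z,q_z\rangle+2\varepsilon+3\sigma kB .$$
Lemma 4.9 then yields
$$H(q_\mu)\ge\frac{kH^*(\mu)-\log n}{\binom k2}-\frac23\varepsilon-3\sigma B.$$
Using (4.2) once more,
$$H(q_\mu)\le\langle d^\mu_\pi,-\log q_\mu\rangle+3\sigma B\le H(d^\mu_\pi)-\log(1-\sigma)+3\sigma B\le H(d^\mu_\pi)+5\sigma B .$$
The total error is $\frac23\varepsilon+8\sigma B=\varepsilon$. ∎

*Proof of Proposition 4.8.* Fix $N$ with $\alpha N$ an integer. For large $m$, let $\mathcal S_0=[m]^N$ and $\gamma=1-1/\log n$. An action is a set $I\subseteq[N]$ of size $\alpha N$, and it leads from $z$ to the absorbing state $Y=(I,z_I)$. Every policy satisfies $\gamma H(Y)\le H(d^\mu_\pi)\le H(Y)+2$.

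Draw a uniform set $J$ of size $\alpha N$, and uniform values for the coordinates outside $J$. Call these data $U$. Let $\mu_U$ fix those coordinates and be uniform on the others. The action $I=J$ shows that $H^*(\mu_U)\ge\alpha\log n-1$.

When $U$ is random, the start is uniform and independent of $J$. Under any policy, $I$ is therefore independent of $J$, and
$$H(Y\mid U)\le H(I)+\mathbb E|I\cap J|\log m\le N+\alpha^2\log n .$$
Some value of $U$ attains at most this average. ∎
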